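# BROWNIAN MOTION ON IMPLICIT SIERPIŃSKI CARPETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph-based simulation of diffusions from samples is usually justified by a Taylor expansion along tangent spaces, which a fractal does not have. We show that the graph walk nevertheless recovers the correct process on every planar Sierpiński carpet. Draw $N$ independent uniform points from a carpet of dimension $d$, and join those at distance at most $\epsilon_N\to0$. Suppose that $N\epsilon_N^d$ exceeds a constant depending only on the carpet. Then the random walk on the largest component, with time measured by its own spectral gap, converges on path space to the Brownian motion of Barlow and Bass. The convergence holds in probability over the sample and uniformly over starting points. The normalized eigenvalues and resolvents also converge. The sampling condition allows bounded mean degree and is optimal up to the value of the constant. For a continuous positive sampling density and $N\epsilon_N^d/\log N\to\infty$, we also identify the limits of the whole Diffusion Maps family with cutoff kernel. The main tool is a stochastic homogenization theorem for planar carpets.

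## 1 INTRODUCTION

A point cloud carries information about dynamics as well as shape. When the points lie on a smooth manifold, a proximity graph approximates a diffusion operator [11; 17]. The work on Implicit Manifold-valued Diffusions (IMDs) [1] uses this operator to simulate trajectories, and takes convergence on path space as its standard of correctness. Its convergence proof is variational, and its Appendix B points out the resemblance to constructions of diffusions on fractals [25].

On a fractal, those constructions leave a gap. They give subsequential limits whose energies are *comparable* to that of Brownian motion, and comparable energies can generate different processes. On a manifold, Taylor expansion identifies the limit. On a Sierpiński carpet, even the coordinate functions have infinite energy. A random sample also has none of the exact symmetries on which the theory of Brownian motion on carpets rests. We therefore ask:

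> *Does a proximity graph recover Brownian motion on a carpet when it is given only samples, with no knowledge of the carpet's pattern, dimension or time scale?*

We prove that it does for all planar carpets, even at a sufficiently large bounded mean degree (Theorem 2). In that regime the graph is disconnected and its local randomness persists as $N\to\infty$. The result is then an invariance principle for a percolation cluster on the carpet.

The proof has two parts. The first shows that every subsequential limit of the graph energies is a sum of arbitrarily many small independent terms, and hence deterministic. Symmetry *in law* thereby becomes exact symmetry, and the uniqueness theorem of [6] identifies the limit. The second part shows that the limit is not degenerate, by rerouting electrical currents around gaps in the sample.

Section 3 recalls the continuum theory, and Section 4 defines the data-driven process. Section 5 gives a general sufficient condition, which Section 6 applies to samples. Proofs are in the appendices. The contributions, all for planar carpets, are as follows.

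- Short-range random graph energies that satisfy two-sided bounds, and are independent and symmetric in law across cells, have only multiples of the Brownian energy as limits.
- For uniform samples with mean degree above a constant, we prove convergence of paths, eigenvalue ratios and resolvents. The spectral gap has order $\epsilon_N^\beta$, where $\beta>2$ is the walk dimension.
- For continuous positive densities and mean degree much larger than $\log N$, we identify the limit for every normalization $\alpha\in[0,1]$. The choice $\alpha=1$ removes the sampling bias.

## 2 RELATED WORKS

**Diffusions from graphs.** Spectral convergence on manifolds is well developed [11; 17]. Recent work treats heat semigroups [10] and non-collapsed Ricci limit spaces [21]. All of these limits have time scale $\epsilon^{-2}$. Divol [15] works on general metric measure spaces and compares the empirical operator with the population operator for the same kernel. At bounded degree, homogenization is known for percolation on $\mathbb Z^D$ [8; 27] and for Euclidean Poisson clouds [3].

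**Diffusions on carpets.** Brownian motion on carpets was constructed by Barlow and Bass [4; 5] and by Kusuoka and Zhou [26] from deterministic symmetric approximations. Barlow, Bass, Kumagai and Teplyaev [6] proved uniqueness, which is our main external input. Kumagai and Sturm [25] and Grigor'yan and Yang [19] obtain comparable energies as limits of nonlocal ones.

**Random media on fractals.** The closest homogenization theorem is that of Kumagai and Kusuoka [24] for nested fractals. Cells there meet in finitely many points, so renormalization is finite-dimensional. This fails for carpets, where [7] proves a weak homogenization result for deterministic anisotropic media. Percolation on carpet lattices is studied in [23]. We know of no earlier invariance principle for percolation or random geometric graphs on a carpet.

**Borrowed techniques.** Combining Γ-compactness with independence goes back to Dal Maso and Modica [14] in Euclidean space. Our crossing recursion is the classical one of [2]. The passage from resistance estimates to path convergence is in the spirit of Croydon [12].

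## 3 PRELIMINARIES: STOCHASTIC DYNAMICS ON CARPETS

**Notation.** Constants $c,C>0$ depend only on the carpet and the sampling density, and may change between occurrences. The symbol $\asymp$ denotes two-sided comparison by such constants. "With high probability" (whp) means with probability tending to one.

**Carpets.** Divide $[0,1]^2$ into $\ell^2$ equal squares, $\ell\ge3$, and retain $m<\ell^2$ of them. We impose the standard conditions:

- The pattern has all eight symmetries of the square.
- It contains every square touching the outer boundary.
- It is connected through shared sides.
- If two retained squares meet only at a corner, a third retained square contains that corner.

Iterating the pattern gives a *planar Sierpiński carpet* $K$, of dimension $d=\log m/\log\ell$. The classical example has $\ell=3$ and $m=8$.

At level $k$, the carpet is the union of $m^k$ *cells* $Q=\psi_Q(K)$, where $\psi_Q$ is a homothety of ratio $\ell^{-k}$. The cells form a graph $\mathcal Q_k$, with adjacency given by shared sides. The uniform measure $\mu$ gives each cell mass $m^{-k}$. Let $Q[t]$ be the set of points of $Q$ at distance more than $t$ from the boundary of its square, and put $Q^\circ=Q[0]$.

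**Invariant energies.** Repeated reflection in the level-$k$ grid lines defines a folding map $\varphi_Q:K\to Q$, which is isometric on each level-$k$ cell. Following [6], a Dirichlet form $(\mathcal E',\mathcal F')$ on $L^2(\mu)$ is *invariant* if the following hold at every level $k$:

1. $f\circ\varphi_Q\in\mathcal F'$ whenever $f\in\mathcal F'$.
2. The forms $\mathcal E'_Q(g)=m^{-k}\mathcal E'(g\circ\varphi_Q)$, with their natural domains, correspond under all isometries between level-$k$ cells.
3. $\mathcal E'(f)=\sum_{Q\in\mathcal Q_k}\mathcal E'_Q(f|_Q)$.

We use the following published results.

**Fact 1.** *There are $\rho>1$ and a nonzero, conservative, strongly local, regular, invariant Dirichlet form $(\mathcal E,\mathcal F)$ with $\mathcal F\subset C(K)$. The exponent $\beta=\log(m\rho)/\log\ell$ exceeds $2$, and the following hold.*

*(i) [6; 20; 22] A continuous $f$ belongs to $\mathcal F$ if and only if $f\circ\psi_Q\in\mathcal F$ for all $Q\in\mathcal Q_k$. In that case $\mathcal E(f)=\rho^k\sum_{Q\in\mathcal Q_k}\mathcal E(f\circ\psi_Q)$.*

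*(ii) [5; 18] We have $|f(x)-f(y)|^2\le C|x-y|^{\beta-d}\mathcal E(f)$. With $\mathcal E=\infty$ outside $\mathcal F$,*
$$\mathcal E(f)\asymp\sup_{0<r\le1}r^{-d-\beta}\iint_{|x-y|<r}(f(x)-f(y))^2\,d\mu\,d\mu .$$

*(iii) [6] Every nonzero, conservative, local, regular, invariant Dirichlet form on $L^2(\mu)$ is a multiple of $\mathcal E$.*

The diffusion associated with $\mathcal E$ is *Brownian motion on $K$*.

**Weighted diffusions.** The carré du champ of $f\in\mathcal F$ is the measure $\Gamma(f)$ defined by
$$\int\phi\,d\Gamma(f)=\mathcal E(f,\phi f)-\tfrac12\mathcal E(\phi,f^2),\qquad\phi\in\mathcal F. \tag{1}$$
For a continuous $w>0$, consider the form $\mathcal E_w(f)=\int w\,d\Gamma(f)$ on $L^2(w\mu)$. It defines the analogue of Langevin dynamics with invariant law proportional to $w\mu$.

By Fact 1(ii), its spectrum is discrete, $0=\lambda_0<\lambda_1\le\cdots$, and its form norm dominates the supremum norm. Its resolvent therefore maps $C(K)$ onto a dense subspace of $C(K)$, so the diffusion is Feller. We fix the unit of time by dividing the generator by $\lambda_1$. Write $\mathcal L_w$ for the resulting generator and $\mathbb P^w_x$ for the path law started at $x$. The case $w=1$ is Brownian motion.

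## 4 DIFFUSIONS ON IMPLICIT CARPETS

### 4.1 The graph operator

Let $X_N$ consist of $N$ independent points with law $q\mu$, and let $\epsilon=\epsilon_N\to0$. We use the graph of [1]. Write $x\sim y$ if $|x-y|\le\epsilon$, allowing $x=y$, and let $\deg x$ be the number of neighbours of $x$. For $\alpha\in[0,1]$, set
$$W(x,y)=\frac{\mathbf 1\{x\sim y\}}{(\deg x\,\deg y)^\alpha},\qquad P_N(x,y)=\frac{W(x,y)}{\sum_zW(x,z)}. \tag{2}$$
Restrict $P_N$ to the component $V_N$ with the most vertices. Let $0=\gamma_{N,0}<\gamma_{N,1}\le\cdots$ be the eigenvalues of $I-P_N$ on $V_N$.

### 4.2 Data-driven dynamics

Since $\beta$ is unknown, we read the time scale from the graph:
$$\widehat{\mathcal L}_N=\gamma_{N,1}^{-1}(P_N-I). \tag{3}$$
Run the chain $P_N$ from $x\in V_N$, give each step duration $\gamma_{N,1}$, and interpolate linearly. Denote the law of this path on $C([0,T],\mathbb R^2)$ by $\widehat{\mathbb P}_{N,x}$. The transition matrix and the clock use only pairwise distances, so the results also apply to an isometric copy of $K$ in any $\mathbb R^D$.

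We work with the interpolated walk. The SDE of [1] is built from the drift and carré du champ of the coordinate functions. These have no continuum counterpart here, because Lemma 1(i) below and $\beta>2$ show that the coordinates are not in $\mathcal F$.

## 5 ENERGY CONSISTENCY: A SUFFICIENT CONDITION

Consider any sequence of random finite weighted graphs with vertices in $K$, and their energies
$$\mathcal E_N(f)=\sum_{\{x,y\}}c_N(x,y)(f(x)-f(y))^2,\qquad f\in C(K).$$
We use Γ-convergence in $C(K)$. Thus $\mathcal E_N$ Γ-converges to $\mathcal E'$ if $\liminf\mathcal E_N(f_N)\ge\mathcal E'(f)$ whenever $f_N\to f$ uniformly, and every $f$ has a *recovery sequence* $f_N\to f$ with $\mathcal E_N(f_N)\to\mathcal E'(f)$.

The conditions below involve a fixed constant $A\ge1$.

- **(C1) Short range.** Edge lengths are bounded by a deterministic sequence tending to zero.
- **(C2) Upper bound.** If $f\in\mathcal F$ and $t>A\mathcal E(f)$, then $\mathcal E_N(f)<t$ whp.
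- **(C3) Lower bound.** If $f\in C(K)$ and $t<\mathcal E(f)/A$, there is $\delta>0$ such that $\inf_{\|u-f\|_\infty<\delta}\mathcal E_N(u)\ge t$ whp.
- **(C4) Independence and symmetry in law.** For each $k$, each $t>0$ and all large $N$, the weighted subgraphs induced on the sets $Q[t]$, $Q\in\mathcal Q_k$, are independent. Their laws correspond under all isometries between level-$k$ cells.

**Theorem 1.** *Assume (C1)–(C4). Every subsequence has a further subsequence, and a coupling of its graphs, along which $\mathcal E_N$ almost surely Γ-converges to $a\mathcal E$ for a deterministic $a\in[1/A,A]$.*

*The conclusion also holds if (C4) is replaced by the following condition. There is a second sequence satisfying (C1)–(C4) such that, on each $Q^\circ$ with $Q\in\mathcal Q_1$, the law of the induced subgraph of the first sequence is at most a fixed constant times that of the second.*

The proof is in Appendix B. The second statement lets us pass from Poisson clouds to samples of fixed size. We never need to compute $a$, since it cancels in (3).

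## 6 A FAMILY OF DIFFUSIONS ON IMPLICIT $K$

### 6.1 Brownian motion at bounded degree

Our main result concerns the simple random walk.

**Theorem 2.** *For every planar Sierpiński carpet there is a constant $C_K$ with the following property. Let $q=1$ and $\alpha=0$, and suppose that $\epsilon_N\to0$ and $N\epsilon_N^d\ge C_K$. Then, with $w=1$:*

*(a) We have $c\,\epsilon_N^\beta\le\gamma_{N,1}\le C\epsilon_N^\beta$ whp.*

*(b) For every $j\ge1$, $\lambda>0$ and $\phi\in C(K)$, in probability,*
$$\frac{\gamma_{N,j}}{\gamma_{N,1}}\to\frac{\lambda_j}{\lambda_1},\qquad\max_{V_N}\big|(\lambda-\widehat{\mathcal L}_N)^{-1}\phi-(\lambda-\mathcal L_w)^{-1}\phi\big|\to0 .$$

*(c) For every $T>0$, with $d_{\rm P}$ the Prokhorov distance on path laws,*
$$\max_{x\in V_N}d_{\rm P}\big(\widehat{\mathbb P}_{N,x},\mathbb P^w_x\big)\to0\quad\text{in probability}.$$

The proof is in Appendices C and D. By (a), $\log\gamma_{N,1}/\log\epsilon_N$ is a consistent estimator of the walk dimension. By (a) and (c), the manifold scaling of $\epsilon_N^{-2}$ steps per unit time would produce constant paths in the limit.

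The order of the sampling condition cannot be improved.

**Proposition 1.** *Let $q=1$. There is $c_K>0$ such that, if $N\epsilon_N^d\le c_K$, then whp every component has diameter at most $C\epsilon_N\log N$, which tends to zero.*

*Proof.* Since $\mu(B(x,\epsilon))\le C\epsilon^d$, the expected number of self-avoiding paths with $L$ edges is at most $N(CN\epsilon^d)^L$. For small $c_K$ this is at most $N2^{-L}$. Take $L=\lceil2\log_2N\rceil$. □

### 6.2 Non-uniform samples

**Theorem 3.** *Let $q$ be a continuous positive probability density on a planar Sierpiński carpet, and let $\alpha\in[0,1]$. If $\epsilon_N\to0$ and $N\epsilon_N^d/\log N\to\infty$, then (a)–(c) of Theorem 2 hold with $w=q^{2-2\alpha}$.*

The proof is in Appendix E. The invariant density is proportional to $q^2$ for $\alpha=0$ and to $q$ for $\alpha=\frac12$. For $\alpha=1$, the limit is Brownian motion for every such $q$. On a carpet, the degree of a point reflects the nearby holes as well as the density. The theorem shows that this extra fluctuation affects only the overall speed.

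## 7 CONCLUSION AND OUTLOOK

The graph walk used to learn diffusions on manifolds also learns Brownian motion on planar carpets, once its spectral gap sets the clock. For uniform samples, a large constant mean degree suffices.

The argument gives no convergence rate and does not reach the critical percolation threshold. It uses planarity and $\rho>1$, so it does not cover the Menger sponge. It also leaves open whether the SDE of [1], built from the finite graph and run with our clock, has the same limit as the walk.

## A MORE ON CARPET ENERGIES

**Geometry.** The conditions on the pattern imply three facts at every level: each cell contains the boundary of its square, $\mathcal Q_k$ is connected, and the cells containing a given grid vertex form a connected subgraph.

In particular, points at distance less than $\ell^{-k}$ lie in intersecting level-$k$ cells. Passing to ancestors shows that level-$k$ cells within distance $R\ell^{-k}$ have graph distance at most $C(R)$. Since $m>\ell$, grid lines are $\mu$-null.

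**Energy measures.** Equation (1) and Fact 1(i) give
$$\Gamma(f)=\rho^k\sum_{Q\in\mathcal Q_k}(\psi_Q)_*\Gamma(f\circ\psi_Q). \tag{4}$$
Together with Fact 1(ii), this yields
$$\rho^k(\operatorname{osc}_Qf)^2\le C\rho^k\mathcal E(f\circ\psi_Q)\le C\,\Gamma(f)(Q). \tag{5}$$
The measure $\Gamma(f)$ has no atoms, because its image under $f$ is absolutely continuous [9, Theorem 4.3.8]. The Leibniz and chain rules give
$$t^2\int\phi^2\,d\Gamma(f)=\mathcal E(\phi\cos tf)+\mathcal E(\phi\sin tf)-\mathcal E(\phi). \tag{6}$$
The same identity holds for every strongly local regular form with domain $\mathcal F$.

The next lemma collects known properties (see [20; 26]). We derive them from Fact 1 in the form we need.

**Lemma 1.** *Put $B_k(f)=\rho^k\sum_{Q\in\mathcal Q_k}(\operatorname{osc}_Qf)^2$.*

*(i) We have $\mathcal E(f)\asymp\sup_kB_k(f)$ on $C(K)$.*

*(ii) With unit conductances, all effective resistances in $\mathcal Q_k$ are at most $C\rho^k$.*

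*(iii) For $f\in\mathcal F$ and every $k$, the measure $\Gamma(f)$ is carried by $\bigcup_{Q\in\mathcal Q_k}Q^\circ$.*

*Proof.* (i) Summing the first inequality in (5) gives $B_k\le C\mathcal E$. Conversely, suppose $\ell^{-k-1}<r\le\ell^{-k}$. Points at distance less than $r$ lie in intersecting level-$k$ cells. The double integral in Fact 1(ii) is therefore at most $Cm^{-2k}\sum_Q(\operatorname{osc}_Qf)^2$. Since $r^{-d-\beta}\asymp m^{2k}\rho^k$, the claim follows.

(ii) By regularity and symmetrization, choose $u\in\mathcal F$ equal to $0$ on the left side of the unit square and $1$ on the right side, with $u(s,t)=u(s,1-t)$. Put $v(s,t)=u(t,s)$. The functions $uv$, $u(1-v)$, $(1-u)v$ and $(1-u)(1-v)$ interpolate values at the four corners. The interpolations on adjacent cells agree along the shared side.

Given $g:\mathcal Q_k\to\mathbb R$ with graph energy $D(g)$, assign to each corner the value of $g$ on one cell containing it, and interpolate. By Fact 1(i), the resulting $f$ belongs to $\mathcal F$ and satisfies $\mathcal E(f)\le C\rho^kD(g)$. Also, $g(Q)$ differs from the corner values on $Q$ by at most $CD(g)^{1/2}$. Fact 1(ii) now gives $(\operatorname{osc}g)^2\le C\rho^kD(g)$, which is the claim.

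(iii) Let $Z$ be the bottom side of the unit square and put $I=\Gamma(f)(K\setminus Z)$. Let $Q'$ be a child of a level-$k$ cell $Q$. Their top-left corners are joined along sides of children of $Q$ by a path that stays at least $\ell^{-k-1}$ above $Z$. This path is covered by at most $m^2$ cells of level $k+2$, all disjoint from $Z$. By (5), the values of $f$ at the two corners differ by at most $C\rho^{-k/2}I^{1/2}$.

Summing along nested cells gives $(\operatorname{osc}_Kf)^2\le CI$. Apply this to every $f\circ\psi_Q$ and use (4) and (i) to obtain
$$\mathcal E(f)\le C\,\Gamma(f)(K\setminus Z).$$
Now apply this inequality to the cells in the bottom row of level $k$. By (4),
$$\Gamma(f)(Z)\le C\,\Gamma(f)(\{0<x_2\le\ell^{-k}\})\to0 .$$
Symmetry handles the other sides, and (4) handles the boundaries of all cells. □

## B PROOF OF THEOREM 1

**Compactness.** The envelopes
$$\mathcal E_N^{(j)}(f)=\inf_u\{\mathcal E_N(u)+j\|u-f\|_\infty\}$$
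are $j$-Lipschitz and lie in $[0,j\|f\|_\infty]$. Their values for $j\in\mathbb N$ and $f$ in a countable dense set form a random element of a compact metrizable space. Pass to a subsequence that converges in law. By Skorokhod's representation, we can couple the graphs so that these values converge almost surely.

By the Lipschitz bound, all envelopes then converge at every $f$. Hence $\mathcal E_N$ Γ-converges to $\mathcal E'=\sup_j\lim_N\mathcal E_N^{(j)}$, and this limit is a lower semicontinuous quadratic form [13, Chapters 9 and 11].

**Comparison with $\mathcal E$.** Events whose probabilities tend to one occur infinitely often almost surely. Thus (C2) gives $\mathcal E'\le A\mathcal E$ on a countable dense subset of $\mathcal F$. Lower semicontinuity extends this to $\mathcal F$.

For rational $t$, cover $\{\mathcal E>At\}$ by countably many of the balls supplied by (C3). Using recovery sequences, we see that $\mathcal E'\ge t$ on each ball. Therefore, almost surely,
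$$A^{-1}\mathcal E\le\mathcal E'\le A\mathcal E\quad\text{on }C(K). \tag{7}$$
So $\mathcal E'$ has domain $\mathcal F$, is closed in $L^2(\mu)$, is regular, and vanishes on constants. Truncating recovery sequences shows that it is Markovian.

**Locality.** If $g_N$ recovers $g$, then so does
$$\operatorname{sign}(g_N)\big(|g_N|-\|g_N-g\|_\infty\big)_+ ,$$
which vanishes outside $\operatorname{supp}g$. Suppose that $f,g\in\mathcal F$ have disjoint supports. Recovery sequences of this form, together with (C1), give $\mathcal E'(f\pm g)\le\mathcal E'(f)+\mathcal E'(g)$. Hence $\mathcal E'(f,g)=0$. Since $\mathcal E'(1)=0$, the form is strongly local.

Let $\Gamma'$ denote its energy measure. Letting $t\to\infty$ in (6) and using (7) gives $\Gamma'(f)\le A\Gamma(f)$. This is the domination principle of [28]. By Lemma 1(iii),
$$\mathcal E'(f)=\sum_{Q\in\mathcal Q_k}\Gamma'(f)(Q^\circ)\qquad\text{for every }k. \tag{8}$$

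Let $\mathcal F_Q$ consist of the functions in $\mathcal F$ with support in $Q^\circ$. In (6), take $t=1$ and let $\phi\in\mathcal F_Q$ tend boundedly to $\mathbf 1_{Q^\circ}$ along a fixed sequence. We obtain
$$\Gamma'(f)(Q^\circ)=\lim_\phi\big[\mathcal E'(\phi\cos f)+\mathcal E'(\phi\sin f)-\mathcal E'(\phi)\big]. \tag{9}$$
Each term in (8) is thus determined by the restriction of $\mathcal E'$ to the corresponding $\mathcal F_Q$.

**Independence.** For $g\in\mathcal F_Q$, put
$$Z_N(g,\delta)=\inf\{\mathcal E_N(u):\|u-g\|_\infty\le\delta,\ u=0\text{ outside }\operatorname{supp}g\}.$$
The recovery sequences above give $\limsup_NZ_N(g,\delta)\le\mathcal E'(g)$ for each $\delta>0$. The lower bound in Γ-convergence gives $\liminf_NZ_N(g,\delta_N)\ge\mathcal E'(g)$ whenever $\delta_N\to0$. Consequently, for every deterministic $\delta_N$ that tends to zero slowly enough,
$$Z_N(g,\delta_N)\to\mathcal E'(g)\quad\text{in probability}. \tag{10}$$

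By (C1), there is $t>0$ such that, for large $N$, the left side depends only on the subgraph induced on $Q[t]$. Apply (10) to finitely many functions at a time. Condition (C4) shows that the restrictions of $\mathcal E'$ to the spaces $\mathcal F_Q$, $Q\in\mathcal Q_k$, are independent, and that their laws correspond under isometries.

**The limit is deterministic.** Fix $f\in\mathcal F$. The summands in (8) are independent, so
$$\operatorname{Var}\mathcal E'(f)\le A^2\sum_{Q\in\mathcal Q_k}\Gamma(f)(Q^\circ)^2\le A^2\,\mathcal E(f)\max_{Q\in\mathcal Q_k}\Gamma(f)(Q).$$
The right side tends to zero as $k\to\infty$, because $\Gamma(f)$ has no atoms. By (7) and the separability of $\mathcal F$, the form $\mathcal E'$ is almost surely equal to a deterministic form.

**Identification.** The equalities in law are now equalities of numbers. Suppose that $f_1,f_2\in\mathcal F$ have restrictions to level-$k$ cells $Q_1,Q_2$ that correspond under an isometry. Then (9) gives
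$$\Gamma'(f_1)(Q_1^\circ)=\Gamma'(f_2)(Q_2^\circ).$$
Applying (8) to $f\circ\varphi_Q$ therefore gives $\mathcal E'_Q(f|_Q)=\Gamma'(f)(Q^\circ)$. This proves the identities in conditions 2 and 3 of invariance. The conditions on domains hold because $\mathcal E'$ and $\mathcal E$ have the same domain. By Fact 1(iii) and (7), $\mathcal E'=a\mathcal E$ with $a\in[1/A,A]$.

**The dominated case.** Choose a subsequence along which the second sequence has limit $a\mathcal E$ and the first has a limit $\mathcal E'$. Equations (7)–(10) hold for $\mathcal E'$, since their proofs did not use (C4).

Let $Q\in\mathcal Q_1$ and $g\in\mathcal F_Q$, and take $\delta_N$ slow enough for both sequences. Domination of laws transfers the convergence $Z_N(g,\delta_N)\to a\mathcal E(g)$ in probability from the second sequence to the first. Thus $\mathcal E'=a\mathcal E$ on each $\mathcal F_Q$. Equations (8) and (9) extend this equality to $\mathcal F$. □

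## C ESTIMATES FOR THE SAMPLED GRAPH

Define $n$ and $\Lambda$ by
$$\ell^{-n}\le\epsilon/10<\ell^{1-n},\qquad\Lambda=Nm^{-n}\asymp N\epsilon^d .$$
Points in equal or adjacent level-$n$ cells are always neighbours. In this appendix, $X$ is either the uniform sample or a Poisson process of intensity $N\mu$. Put
$$\mathcal E_N(f)=\frac{\rho^n}{\Lambda^2}\sum_{\{x,y\}:x\sim y}(f(x)-f(y))^2,\qquad\nu_N=\frac1{N\Lambda}\sum_{x\in V_N}\deg(x)\,\delta_x .$$
For a function defined only on $V_N$, the energy is summed over that component. In that case
$$\mathcal E_N(f)=\tau_N\langle f,(I-P_N)f\rangle_{\nu_N},\qquad\tau_N=(m\rho)^n\asymp\epsilon^{-\beta}. \tag{11}$$

**Lemma 2.** *There is $\Lambda_0\ge1$, depending only on $K$, such that the following hold when $\Lambda\ge\Lambda_0$.*

*(i) Conditions (C1)–(C3) hold, with $A$ depending only on $K$.*

*(ii) There is a deterministic $\eta_N\to0$ such that, whp, all components other than $V_N$ have diameter at most $\eta_N$, and*
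$$|f(x)-f(y)|\le C\big(|x-y|^{(\beta-d)/2}+\eta_N\big)\mathcal E_N(f)^{1/2}+2\|f-P_Nf\|_\infty \tag{12}$$
*for all $f:V_N\to\mathbb R$ and $x,y\in V_N$.*

*(iii) There are deterministic $\sigma_N\in[c,C]$ such that $\nu_N(\phi)-\sigma_N\mu(\phi)\to0$ in probability for every $\phi\in C(K)$.*

Throughout the proof, we couple $X$ with Poisson processes $\Pi^-$ and $\Pi^+$, of intensities $N\mu/2$ and $2N\mu$, so that $\Pi^-\subset X\subset\Pi^+$ whp.

### C.1 The upper bound

Condition (C1) is immediate. Cells of level $n-4$ have side larger than $2\epsilon$, so the endpoints of an edge lie in intersecting cells of that level. For such a cell $Q$, let $\Lambda Y_Q$ be the number of points of $\Pi^+$ in the level-$(n-4)$ cells meeting $Q$. By (5), whp,
$$\mathcal E_N(f)\le C\sum_{Q\in\mathcal Q_{n-4}}Y_Q^2\,\Gamma(f)(Q).$$
The variables $Y_Q$ have bounded fourth moments, and each is independent of all but boundedly many others. By Lemma 1(iii), the sum has mean at most $C\mathcal E(f)$. Its variance is at most $C\mathcal E(f)\max_Q\Gamma(f)(Q)$, which tends to zero. This proves (C2).

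### C.2 Crossings

Call a level-$n$ cell *open* if it contains at least $\Lambda/4$ points of $\Pi^-$. Cells are open independently, and each is closed with probability at most $e^{-\Lambda/16}$.

A *block of height $j$* is a cell of level $n-j$, viewed as a set of level-$n$ cells. A *domino* is the union of two adjacent blocks of equal height. A *crossing* of a block or domino is a path of open cells inside it that joins two opposite sides. For a domino, these must be the short sides. A horizontal and a vertical crossing of the same block always share a cell.

Let $p_j$ be the probability that a domino of height $j$ has no crossing. A block fails to have a crossing in a given direction with probability at most $p_j$.

Consider a horizontal domino of height $j+1$. Its bottom row consists of $2\ell$ blocks of height $j$. This row is crossed if its $2\ell-1$ dominoes are crossed and its blocks are crossed vertically. The top row gives an independent second attempt. Hence
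$$p_{j+1}\le(4\ell p_j)^2,\qquad p_0\le2e^{-\Lambda/16}.$$
Choose $\Lambda_0$ so that $16\ell^2p_0\le e^{-1}$. Induction gives
$$p_j\le e^{-2^j}/(16\ell^2). \tag{13}$$

Call a block $B$ *sound* if it is crossed in both directions and every domino of the same height containing it is crossed. This fails with probability at most $6p_j$. All crossings of a sound block belong to a single open cluster of $B$, which we denote by $\mathcal C(B)$. We record two properties.

- If $B$ and $B'$ are adjacent and sound, then $\mathcal C(B)$ and $\mathcal C(B')$ are joined inside $B\cup B'$. Indeed, a crossing of the domino contains a crossing of each block.
- If $B$ and all its children are sound, then $\mathcal C(B)$ contains the clusters of all the children. Indeed, these clusters are joined inside $B$, and the resulting cluster crosses $B$ along its bottom row.

Set $h=\lceil2\log_2n\rceil$ and $b=\ell^{h-n}$. Then $m^h\le n^C$, $b\to0$ and $b/\epsilon\to\infty$. By (13), whp all blocks of height $h$ are sound. The geometric statements below are made on this event.

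Define the *backbone* as the set of cells joined to some $\mathcal C(B)$, with $B$ of height $h$, by an open path inside a height-$h$ domino containing $B$. The backbone is connected and meets every block of height $h$. Any two of its cells within distance $Cb$ are joined by a backbone path of length at most $n^C$. Its sample points lie in a single graph component, which we call $V$ for now.

### C.3 Rerouting currents

Let $v^j$ denote the ancestor of height $j$ of a level-$n$ cell $v$. Let $J(v)$ be the least $j\in\{0,\dots,h\}$ such that all children of $v^{i+1}$ are sound for every $i$ with $j\le i<h$. By (13),
$$\Pr(J(v)>j)\le6m\sum_{i=j}^{h-1}p_i\le\min\{\tfrac12,\ Ce^{-2^j}\}. \tag{14}$$
The clusters $\mathcal C(v^j)$ increase with $j$ for $J(v)\le j\le h$. Choose a cell $\pi(v)\in\mathcal C(v^{J(v)})$.

For an edge $e=vv'$ of $\mathcal Q_n$, put
$$J(e)=\max\{J(v),J(v')\},\qquad T_e=m^{3J(e)}.$$
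Then $\mathbb ET_e\le C$ and $T_e\le n^C$. Moreover, $T_e$ depends only on the height-$h$ blocks within a bounded number of steps of $e$.

If $J(e)=j$, then $\pi(v)$ and $\pi(v')$ are joined inside $v^j\cup v'^j$ by a backbone path with at most $2m^j$ edges. A given backbone edge is used by at most $8m^j$ of the paths with this value of $j$.

Let $g$ be a function on the backbone, and let $Q$ be a block of height at least $h$. Apply Cauchy–Schwarz along each path and use $\sum_jm^{2j}m^{-3j}<\infty$. This gives
$$\sum_{e=vv'\subset Q}T_e^{-1}\big(g(\pi v)-g(\pi v')\big)^2\le C\sum_{\substack{uu'\subset Q\\ \text{backbone edge}}}(g(u)-g(u'))^2 . \tag{15}$$

Now let $g(u)$ be the mean of $f$ over $X\cap u$. Adjacent open cells are completely joined, and each contains at least $\Lambda/4$ points. By Jensen's inequality, the right side of (15) is at most $C\rho^{-n}\mathcal E_N(f;Q)$. Here $\mathcal E_N(f;Q)$ is the energy of the edges of $V$ with both endpoints in $Q$.

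Fix $k\le n-h$, a cell $Q\in\mathcal Q_k$, and level-$n$ cells $v,v'\subset Q$. Let $\theta$ be the unit electrical current from $v$ to $v'$ in the *full* cell graph of $Q$, which is a copy of $\mathcal Q_{n-k}$. This flow is deterministic. It satisfies $|\theta_e|\le1$, because a unit current is acyclic. By Lemma 1(ii), $\sum_e\theta_e^2\le C\rho^{n-k}$.

Group the terms of $\sum_e\theta_e^2T_e$ by height-$h$ block. Each group is at most $n^C$, and the groups split into boundedly many independent families. A sum $S$ of independent variables in $[0,M]$ satisfies $\mathbb Ee^{S/M}\le e^{2\mathbb ES/M}$, and hence
$$\Pr(S>2\mathbb ES+Mn^2)\le e^{-n^2}.$$
There are at most $(n+1)m^{2n}$ choices of $(Q,v,v')$. So whp, for all of them at once,
$$\sum_e\theta_e^2T_e\le C\rho^{n-k}+n^C .$$

Pairing $\theta$ with the increments of $g\circ\pi$ gives $g(\pi v)-g(\pi v')$. By Cauchy–Schwarz and (15), for every $f$,
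$$\big(g(\pi v)-g(\pi v')\big)^2\le C\big(\rho^{-k}+n^C\rho^{-n}\big)\,\mathcal E_N(f;Q). \tag{16}$$
The term $n^C\rho^{-n}$ tends to zero because $\rho>1$.

To deduce (C3), fix $f_0\in C(K)$ and $k$, and suppose that $\|f-f_0\|_\infty<\delta$. The cell $\pi(v)$ lies in the same height-$h$ block as $v$. Hence $g(\pi v)$ is within $\delta+o(1)$ of every value of $f_0$ on $v$. Summing (16) over $Q$ gives
$$\rho^k\sum_{Q\in\mathcal Q_k}\big(\operatorname{osc}_Qf_0-2\delta-o(1)\big)_+^2\le C\mathcal E_N(f).$$
Choose $k$ using Lemma 1(i), and then take $\delta$ small. This proves (C3).

### C.4 Components and equicontinuity

We first claim that *a graph path reaching distance more than $3b$ from its start has a vertex adjacent to a sample point of the backbone.*

Let $U$ be the union of the closed squares of all height-$h$ blocks. We turn the path into a curve in $U$ as follows. If the endpoints of an edge $xy$ lie in equal or adjacent squares, use the segment $xy$. If they lie in diagonal squares, use two segments through the common corner. Each point of the curve lies in the disc with diameter $xy$ for some edge $xy$, and so is within $\epsilon/\sqrt2$ of a vertex. Since $1/\sqrt2+\sqrt2/10<1$, it suffices to show that the curve meets the square of a backbone cell.

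Declare all level-$n$ grid squares outside $U$ to be *virtual* open cells. Every grid square of side $b$ in the plane now has crossings in both directions made of backbone or virtual cells. Every domino of such squares has a crossing of the same kind.

Take the square of side $b$ containing the start of the curve. Gluing crossings in the ring of eight squares around it produces a circuit that surrounds it. The curve leaves this ring, so it meets the polygon through the centres of the cells of the circuit. A point of that polygon which lies in $U$ belongs to the closed square of a non-virtual cell of the circuit. This proves the claim.

Thus all components other than $V$ have diameter at most $3b$. By a Poisson tail bound, whp every height-$h$ block contains at most $4\Lambda m^h$ points. The other components therefore have at most $C\Lambda m^h$ vertices, whereas $V$ has at least $\Lambda m^{n-h}/4$. So $V=V_N$ for large $N$.

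Next we show that, for $x\in V_N$ lying in the level-$n$ cell $v$,
$$|f(x)-g(\pi v)|\le n^C\rho^{-n/2}\mathcal E_N(f)^{1/2}+\|f-P_Nf\|_\infty . \tag{17}$$

*Suppose that $\Lambda\le n^2$.* By the claim, $x$ is joined to a backbone point inside $B(x,4b)$. A shortest such path has at most two vertices in each level-$n$ cell, so its length is at most $n^C$. Continuing through the backbone, we reach any sample point of $\pi(v)$ in at most $n^C$ further steps. Each edge has conductance $\rho^n\Lambda^{-2}\ge\rho^nn^{-4}$. Cauchy–Schwarz gives (17).

*Suppose that $\Lambda>n^2$.* Then whp every cell is open and contains at most $4\Lambda$ points, so $\pi(v)=v$. The neighbours of $x$ lie in cells $u$ at bounded graph distance from $v$. Since equal or adjacent cells are completely joined,
$$\Lambda^{-1}\sum_{y\in X\cap u}(f(y)-g(u))^2+(g(u)-g(v))^2\le C\rho^{-n}\mathcal E_N(f).$$
As $P_N(x,y)\le C/\Lambda$, it follows that $(P_Nf(x)-g(v))^2\le C\rho^{-n}\mathcal E_N(f)$. This gives (17).

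Finally, let $x,y\in V_N$. Take the largest $k\le n-h$ with $|x-y|<\ell^{-k}$, or $k=0$ if there is none. The two points lie in intersecting level-$k$ cells $Q,Q'$. Choose intersecting level-$n$ cells $u\subset Q$ and $u'\subset Q'$. The cells $\pi(u)$ and $\pi(u')$ are joined by a backbone path of length at most $n^C$, so
$$(g(\pi u)-g(\pi u'))^2\le n^C\rho^{-n}\mathcal E_N(f).$$
Combine this with (16) in $Q$ and in $Q'$, and with (17). Since $\rho=\ell^{\beta-d}$, we obtain (12) with $\eta_N=3b+n^C\rho^{-n/2}$.

### C.5 The degree measure

In the definition of $\nu_N$, replace the condition $x\in V_N$ by the condition that $x$ is joined to a vertex at distance more than $3b$. Call the resulting measure $\tilde\nu_N$. It equals $\nu_N$ whp, and the contribution of $x$ depends only on the points within distance $4b$ of $x$.

First let $X$ be Poisson, and put $\sigma_N=\mathbb E\tilde\nu_N(K)\le C$. By (14), each cell is in the backbone with probability at least $\frac12-o(1)$. Such a cell has total degree at least $(\Lambda/4)^2$. Hence $\sigma_N\ge c$ for large $N$.

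Fix $k\ge1$. The variables $\tilde\nu_N(Q[5b])$, $Q\in\mathcal Q_k$, all have the same law. Each is a sum of contributions from height-$h$ blocks. These contributions have bounded dependence range and second moments at most $Cm^{2(h-n)}$. The variance is therefore at most $Cm^{h-n}$, which tends to zero. The remaining mass in $Q$ has mean at most $C\mu(Q\setminus Q[5b])$, which also tends to zero. Thus
$$\nu_N(Q)-\sigma_Nm^{-k}\to0\quad\text{in probability},$$
and (iii) follows.

For the sample of fixed size, consider its restriction to a cell of mass $p\le1/m$. Its law has a density with respect to the Poisson law, whose value on configurations with $j$ points is
$$\frac{\Pr(\operatorname{Poi}(N(1-p))=N-j)}{\Pr(\operatorname{Poi}(N)=N)}\le C. \tag{18}$$
The bound follows from Stirling's formula. So the convergence of $\tilde\nu_N(Q[5b])$ transfers to the sample. The remaining mass is controlled by $\Pi^+$. This completes the proof of Lemma 2. □

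### C.6 Balanced graphs

Call a weighted graph *balanced* if, for some $M\ge1$, the following hold:

- Every level-$n$ cell contains between $cM$ and $CM$ vertices.
- Edges have length at most $2\epsilon$.
- Vertices in equal or adjacent cells are always joined.
- All nonzero conductances, including loops, are comparable to $\rho^nM^{-2}$.

Balanced graphs are connected and satisfy (C1)–(C3) and (12) deterministically. Indeed, replace $\Lambda$ by $M$. Section C.1 applies with $Y_Q\le C$. Section C.3 applies with $\pi(v)=v$ and $T_e=1$. Estimate (17) follows from its second case.

## D PROOF OF THEOREM 2

We first prove a deterministic statement.

**Lemma 3.** *Consider weighted graphs whose edge lengths tend to zero, with components $V_N$ satisfying (11) and the conclusions of Lemma 2(ii). Suppose that $\mathcal E_N$ Γ-converges to $a\mathcal E_w$ and that $\nu_N\to\sigma w\mu$ weakly, where $a,\sigma>0$. Then*
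$$\tau_N\gamma_{N,j}\to(a/\sigma)\lambda_j\qquad\text{for every }j, \tag{19}$$
*and the convergences in Theorem 2(b),(c) hold.*

*Proof.* **Compactness.** Suppose that $f_N:V_N\to\mathbb R$ have bounded supremum norms and energies, and that $\|f_N-P_Nf_N\|_\infty\to0$. The sets $V_N$ become dense in $K$. By (12) and the Arzelà–Ascoli argument, along a subsequence $\max_{V_N}|f_N-f|\to0$ for some $f\in C(K)$.

On each other component, define $f_N$ to be the value of $f$ at one of its vertices. This adds no energy. Tietze's theorem then extends $f_N$ to $K$ with $\|f_N-f\|_\infty\to0$. Therefore
$$a\mathcal E_w(f)\le\liminf_N\mathcal E_N(f_N). \tag{20}$$

**Eigenvalues.** If $f_N$ and $g_N$ recover $f,g\in\mathcal F$, then $\mathcal E_N(f_N,g_N)\to a\mathcal E_w(f,g)$. To see this, apply the lower bound to $f_N\pm g_N$. Now use recovery sequences for the first $j+1$ eigenfunctions in the min–max principle. Restriction to $V_N$ can only lower the energy, so
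$$\limsup\tau_N\gamma_{N,j}\le(a/\sigma)\lambda_j .$$

Conversely, take the first $j+1$ graph eigenfunctions, orthonormal in $L^2(\nu_N)$. Their energies are bounded, and each satisfies $\|f_N-P_Nf_N\|_\infty\le\gamma_{N,j}\|f_N\|_\infty$. By (12),
$$\|f_N\|_\infty\le O(1)+2\gamma_{N,j}\|f_N\|_\infty .$$
Since $\gamma_{N,j}\to0$, they are uniformly bounded. Their subsequential limits are orthonormal in $L^2(\sigma w\mu)$. Applying (20) to their linear combinations, and using min–max again, gives the reverse inequality. This proves (19).

**Resolvents.** Let $f_N=(\lambda-\widehat{\mathcal L}_N)^{-1}\phi$. It minimizes
$$(\tau_N\gamma_{N,1})^{-1}\mathcal E_N(f)+\lambda\|f-\phi/\lambda\|^2_{L^2(\nu_N)},$$
so its energy is bounded. The maximum principle gives $\|f_N\|_\infty\le\|\phi\|_\infty/\lambda$, and hence $\|f_N-P_Nf_N\|_\infty\le2\gamma_{N,1}\|\phi\|_\infty$.

By (19), (20) and comparison with recovery sequences, every limit point of $f_N$ minimizes
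$$\lambda_1^{-1}\mathcal E_w(f)+\lambda\|f-\phi/\lambda\|^2_{L^2(w\mu)}.$$
The unique minimizer is $(\lambda-\mathcal L_w)^{-1}\phi$. This proves (b).

**Paths.** We use the following criterion [16, Theorems 1.6.5 and 4.2.12]. Consider chains with vanishing time steps and a Feller generator $\mathcal L$. Suppose that every $f$ in the domain of $\mathcal L$ has approximations $f_N$ such that $f_N\to f$ and $\widehat{\mathcal L}_Nf_N\to\mathcal Lf$ uniformly on the state spaces. Then the chains converge in Skorokhod space whenever their initial laws converge.

Given $f$, put $\phi=f-\mathcal L_wf$ and $f_N=(1-\widehat{\mathcal L}_N)^{-1}\phi$. By (b), $f_N\to f$ and $\widehat{\mathcal L}_Nf_N=f_N-\phi\to\mathcal L_wf$ uniformly. So the criterion applies.

Since the jumps tend to zero, the interpolated paths converge in $C([0,T],\mathbb R^2)$ whenever their starting points converge. The map $x\mapsto\mathbb P_x^w$ is weakly continuous and $K$ is compact. The convergence is therefore uniform over starting points. □

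*Proof of Theorem 2.* Choose $C_K$ so that $\Lambda\ge\Lambda_0$. Both the Poisson graph and the sampled graph satisfy (C1)–(C3), by Lemma 2. The Poisson graph satisfies (C4). By (18), the second statement of Theorem 1 applies to the sampled graph.

Given any subsequence, Theorem 1 and Lemma 2 therefore provide a further subsequence and a coupling under which the hypotheses of Lemma 3 hold almost surely. Here $w=1$ and $a,\sigma\in[c,C]$. Thus (a)–(c) hold along that subsequence, with constants in (a) that do not depend on it. These assertions concern only the individual laws of the graphs, so they hold along the full sequence. □

## E PROOF OF THEOREM 3

We first show that continuous weights can be inserted into a Γ-limit. Let $\Gamma_N(f)$ be the measure that places half the energy of each edge at each of its endpoints.

**Lemma 4.** *If graph energies $\mathcal E_N$ Γ-converge to $a\mathcal E$ with $a>0$, and $w>0$ is continuous, then $f\mapsto\int w\,d\Gamma_N(f)$ Γ-converges to $a\mathcal E_w$.*

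*Proof.* Let $g_N$ recover $g\in\mathcal F$. If $u_N\to u$ uniformly with bounded energy, then $\mathcal E_N(g_N,u_N)\to a\mathcal E(g,u)$. This follows by applying the lower bound to $g_N+tu_N$ and letting $t\to0$ from both sides.

Let $\phi_N$ recover $\phi\in\mathcal F$. Identity (1) also holds on graphs, so
$$\int\phi_N\,d\Gamma_N(g_N)=\mathcal E_N(g_N,\phi_Ng_N)-\tfrac12\mathcal E_N(\phi_N,g_N^2)\to a\int\phi\,d\Gamma(g).$$
Since $\mathcal F$ is dense in $C(K)$, we get $\Gamma_N(g_N)\to a\Gamma(g)$ weakly. This gives the upper bound.

For the lower bound, let $f_N\to g$ uniformly with bounded energy, so that $g\in\mathcal F$. Take $0\le\phi\le1$, and truncate $\phi_N$ to $[0,1]$. Put $u_N=\phi_Nf_N+(1-\phi_N)g_N$. On an edge, with bars denoting averages over the two endpoints,
$$\nabla u_N=\bar\phi_N\nabla f_N+(1-\bar\phi_N)\nabla g_N+\overline{(f_N-g_N)}\,\nabla\phi_N .$$
The last term has vanishing energy. By convexity,
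$$\mathcal E_N(u_N)\le\int\phi\,d\Gamma_N(f_N)+\int(1-\phi)\,d\Gamma_N(g_N)+o(1).$$
As $\liminf\mathcal E_N(u_N)\ge a\mathcal E(g)$, we obtain $\liminf\int\phi\,d\Gamma_N(f_N)\ge a\int\phi\,d\Gamma(g)$. Finally, let $\phi$ approximate $w/\|w\|_\infty$ uniformly. □

**Setup.** Keep $n$ and $\Lambda$ as in Appendix C. With $W$ from (2), put
$$\mathcal E_N(f)=\rho^n\Lambda^{2\alpha-2}\sum_{\{x,y\}}W(x,y)(f(x)-f(y))^2,\qquad\nu_N=\frac{\Lambda^{2\alpha-1}}N\sum_{x,y}W(x,y)\,\delta_x .$$
The hypothesis gives $\Lambda/n\to\infty$. Choose integers $r\to\infty$ so slowly that $\Lambda m^{-r}/(n+r)\to\infty$.

Call the cells of level $n+r$ *small*, and let $z_u$ be the centre of the square of a small cell $u$. Extend $q$ continuously to the plane. By Chernoff's bound, whp, uniformly in $u$,
$$\#(X_N\cap u)=(1+o(1))\,q(z_u)\Lambda m^{-r}. \tag{21}$$
On this event the sampled graph is balanced. In particular, it is connected and satisfies (11) and (12).

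**A reference graph.** Place one vertex in each small cell, independently, with law $\mu$ conditioned on that cell. Write $u\approx v$ if $|z_u-z_v|\le\epsilon$, and set
$$M_u=m^{-r}\#\{v:v\approx u\}\in[1,C].$$
Give each pair $u\approx v$ conductance $\rho^nm^{-2r}(M_uM_v)^{-\alpha}$, and call the resulting energy $\mathcal R_N$.

This graph is balanced with $M=m^r$. It satisfies (C4), because its conductances depend only on the geometry within distance $C\epsilon$. By Theorem 1, along a further subsequence of any subsequence, we can fix realizations for which $\mathcal R_N$ Γ-converges to $a\mathcal E$ with $a\in[c,C]$. By Lemma 4, its version $\mathcal R_N^w$ weighted by $w=q^{2-2\alpha}$ Γ-converges to $a\mathcal E_w$.

**Comparing the energies.** Call a pair $u,v$ *borderline* if $\big||z_u-z_v|-\epsilon\big|\le2\ell^{-n-r}$. For any other pair, points of $u$ and $v$ are neighbours exactly when $u\approx v$.

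Counting grid squares near a circle shows that each $u$ has at most $C\ell^r=o(m^r)$ borderline partners. Together with (21), this gives
$$\deg x=(1+o(1))\,q(z_u)\Lambda M_u\qquad\text{for }x\in u. \tag{22}$$
For every function $g$ on the small cells, we also have
$$\rho^nm^{-2r}\sum_{\text{borderline}}(g(u)-g(v))^2\le C(\ell/m)^r\,\mathcal R_N(g). \tag{23}$$

To prove (23), let $\bar g_U$ be the mean of $g$ over a level-$n$ cell $U$. For $u\subset U$ and $v\subset U'$, split $g(u)-g(v)$ into the three differences through $\bar g_U$ and $\bar g_{U'}$. Because the graph is balanced,
$$m^{-r}\sum_U\sum_{u\subset U}(g(u)-\bar g_U)^2+\sum_{\operatorname{dist}(U,U')\le2\epsilon}(\bar g_U-\bar g_{U'})^2\le C\rho^{-n}\mathcal R_N(g).$$
Each $u$ occurs in at most $C\ell^r$ borderline pairs, and each pair $U,U'$ accounts for at most $Cm^r\ell^r$ of them. This proves (23).

Now let $g(u)$ be the mean of $f$ over $X_N\cap u$. Jensen's inequality and (21)–(23) give
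$$\mathcal E_N(f)\ge(1-o(1))\,\mathcal R_N^w(g).$$
If $f$ is constant on the sample points of each small cell, the same estimates give
$$\mathcal E_N(f)\le(1+o(1))\,\mathcal R_N^w(g).$$
Averaging over small cells and extending by constants both preserve uniform convergence on the vertices to a continuous function. Tietze's theorem supplies the extensions to $K$. Pass to a subsequence along which (21) eventually holds almost surely. Then $\mathcal E_N$ almost surely Γ-converges to $a\mathcal E_w$.

**The reversible measure.** Put $D_u=m^{-r}\sum_{v\approx u}(M_uM_v)^{-\alpha}\in[c,C]$. By (21) and (22), uniformly in $u$,
$$\nu_N(u)=(1+o(1))\,w(z_u)D_u\,\mu(u).$$
Fix $k$. The numbers $D_u$ agree at corresponding small cells of any two level-$k$ cells, except within distance $C\epsilon$ of the boundaries of their squares. These exceptional regions have vanishing mass. Hence $\nu_N-\sigma_Nw\mu\to0$ weakly, where $\sigma_N=\sum_uD_u\mu(u)\in[c,C]$.

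Pass to a subsequence along which $\sigma_N$ converges, and apply Lemma 3. Every subsequence has a further subsequence of this kind, so (a)–(c) hold along the full sequence. □
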